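# Both Limit Laws of the Maximum Moment Restriction Test via One Covariance Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized trial can be used to falsify an observational study by testing a *conditional moment restriction*. The main theorem of Hussain et al. (2023) justifies a kernel test for this purpose: the statistic has a weighted chi-square limit under the null and a normal limit under the alternative. Their proof imports two limit theorems for U-statistics, each with its own argument. We derive both limits from one calculation. The covariance of the statistic with a complex exponential of a sample sum equals an explicit expression with two terms, one for each limit, and a variance count completes the proof. We use no projection of the statistic, no finite-rank approximation of its kernel, and no law of large numbers. No moment condition is added, so the signal may have infinite variance.

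## 1 INTRODUCTION

Observational studies reach populations that randomized controlled trials (RCTs) miss, but their conclusions rest on assumptions that may fail. Hussain et al. (2023) check these assumptions against an RCT. They construct a signal whose conditional mean given the covariates vanishes under internal and external validity. They then test this restriction with the maximum moment restriction (MMR) statistic of Muandet et al. (2020).

Most of the work in their main theorem is done by two results quoted from Serfling (1980, Section 5.5). The normal limit is proved by projecting the statistic onto sums of independent variables. The chi-square limit is proved in stages: truncate the eigenfunction expansion of the kernel, restore the diagonal terms, remove them again with a law of large numbers, and control the discarded tail. A further argument decides which result applies under which hypothesis. There is a quicker route through the central limit theorem (CLT) in Hilbert space, but it requires a moment that the theorem does not assume.

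Our approach leaves the statistic whole and multiplies it by an exponential of a sample sum. This exponential factors over the observations, while each term of the statistic involves just two of them. The expectation can therefore be computed exactly.

**Contributions**: We want a proof that (i) keeps the original moment condition, (ii) assumes no theory of U-statistics, and (iii) handles both hypotheses by the same argument. First, we give a covariance identity that contains both limits. Second, we give a short criterion that turns this identity into convergence in distribution. Third, we show that a condition used tacitly in the original identification step cannot simply be omitted. Beyond basic measure theory and Hilbert space geometry, we use only characteristic functions, the finite-dimensional CLT, and the spectral theorem that defines the null limit.

## 2 SETUP AND MOTIVATING EXAMPLE

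### 2.1 Notation & Assumptions

An observation consists of covariates $X\in\mathcal X$, a treatment $A\in\{0,1\}$, an outcome $Y$, and a label $S$, equal to $0$ in the RCT and $1$ in the observational study. Put $\mu_a(X)=\mathbb E[Y\mid A=a,X,S=1]$, $\alpha_a=P(A=a\mid S=0)$ and $\beta_a(X)=P(A=a\mid X,S=1)$. The signal of Hussain et al. (2023) is

$$
\psi=\frac{\mathbf 1\{S=0\}}{P(S=0\mid X)}\Big(\mu_1(X)-\mu_0(X)-\frac{(2A-1)Y}{\alpha_A}\Big)+\frac{\mathbf 1\{S=1\}}{P(S=1\mid X)}\cdot\frac{(2A-1)(Y-\mu_A(X))}{\beta_A(X)} .
$$

Our proof applies to any real signal $\psi$. With $\Delta(X)=\mathbb E[\psi\mid X]$, the null hypothesis is

$$H_0:\quad \Delta(X)=0\ \text{ almost surely}.$$

Let $W=(\psi,X)$ have law $P_W$, and let $W',W_1,W_2,\dots$ be independent copies of it. Let $\mathcal F$ be a reproducing kernel Hilbert space on $\mathcal X$ with kernel $k$. Define

$$
h(W,W')=\psi\,k(X,X')\,\psi',\qquad
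\mathbb M^2=\sup_{f\in\mathcal F,\ \|f\|\le1}\big(\mathbb E[\psi f(X)]\big)^2,\qquad
\widehat{\mathbb M}_n^2=\frac1{n(n-1)}\sum_{r\ne s}h(W_r,W_s).
$$

Inside expectations, we omit the arguments $W$ and $(W,W')$ when they are clear.

**Assumption 2.1** (*Kernel and Moments*). The kernel $k$ is bounded, continuous and jointly measurable, $|\Delta(X)|<\infty$ almost surely, and $\mathbb E[h^2]<\infty$.

The operator $(Hu)(w)=\mathbb E[h(w,W')u(W')]$ on $L^2(P_W)$ is then symmetric and Hilbert–Schmidt. By the spectral theorem, its nonzero eigenvalues $\lambda_j$, listed with multiplicity, have orthonormal eigenfunctions $e_j$, and

$$\sum_j\lambda_j^2=\mathbb E[h^2]. \tag{1}$$

**Assumption 2.2** (*Integrally Strictly Positive Definite Kernel, ISPD*). We have $\iint k\,d\eta\,d\eta>0$ for every nonzero $\eta$ in a class of signed measures that contains $\nu(dx)=\Delta(x)P_X(dx)$.

Hussain et al. (2023) define ISPD through the measures $f(x)\,dx$ with $f\in L^2$, and their proof treats $\nu$ as one of these. Sriperumbudur et al. (2010) use all finite signed measures. Assumption 2.2 covers both conventions. It is needed only for the first claim of the theorem, which can fail if $\nu$ lies outside the class (Appendix B.2).

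### 2.2 Motivation: Avoiding the Diagonal, rather than Subtracting It

With $\xi_r=\psi_rk(X_r,\cdot)$, one can write

$$(n-1)\widehat{\mathbb M}_n^2=\Big\|\frac1{\sqrt n}\sum_r\xi_r\Big\|^2-\frac1n\sum_r\|\xi_r\|^2 .$$

If $\mathbb E\|\xi_1\|^2<\infty$, the null limit follows from the Hilbert space CLT and the law of large numbers. But this moment can be infinite under Assumption 2.1, for instance when the RCT rarely enrolls some patients.

**Example 2.1.** Let $X$ have density $x^{-2}$ on $(1,\infty)$, and let $P(S=0\mid X)=1/X$. Let $A$ be an independent fair coin, and let both potential outcomes equal $1-S$. Then $\psi=-2X(2A-1)\mathbf 1\{S=0\}$, so $\mathbb E|\psi|=2$, $\Delta=0$ and $\mathbb E[\psi^2\mid X]=4X$. Take $k(x,x')=e^{-(x-x')^2}$. Since $2/(xx')\le x^{-2}+x'^{-2}$,

$$
\mathbb E[h^2]=16\int_1^\infty\!\!\int_1^\infty\frac{e^{-2(x-x')^2}}{xx'}\,dx\,dx'\le16\sqrt{\pi/2},
\qquad\text{whereas}\qquad
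\mathbb E\|\xi_1\|^2=4\,\mathbb E[X]=\infty .
$$

The theorem covers this example, although the subtracted average diverges. The diagonal values $h(W,W)$ play no part in our proof.

## 3 LIMIT LAWS OF THE MMR TEST

### 3.1 Moments of the Test Statistic

We begin with the mean, using the conditional moment embedding of Muandet et al. (2020). All proofs are in Appendix A.

**Proposition 3.1** (*Mean*). *Under Assumption 2.1, there is a $g\in\mathcal F$ such that $\mathbb E[h(W,W')\mid W]=\psi g(X)$ and $\mathbb M^2=\|g\|^2=\mathbb E[h]$.*

Introduce the centered quantities

$$D_n=\widehat{\mathbb M}_n^2-\mathbb M^2,\qquad c=h-\mathbb M^2,\qquad b(W)=\mathbb E[c\mid W]=\psi g(X)-\mathbb M^2,\qquad \sigma^2=\mathbb E[b^2].$$

For real $u\in L^2(P_W)$ with mean zero, let $G_n(u)=n^{-1/2}\sum_{r\le n}u(W_r)$.

**Proposition 3.2** (*Variance and Covariance*). *Under Assumption 2.1, for every such $u$,*

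$$\mathbb E[D_n^2]=\frac{4(n-2)\sigma^2+2\,\mathbb E[c^2]}{n(n-1)},\tag{2}$$

$$\mathbb E\big[D_n\,e^{iG_n(u)}\big]=\rho_n\Big(\frac{2i\,B_n}{\sqrt n}-\frac{C_n}{n}\Big).\tag{3}$$

*Here $\rho_n\to e^{-\mathbb E[u^2]/2}$, $B_n\to\mathbb E[bu]$ and $C_n\to\mathbb E[c\,u(W)u(W')]$. If $b=0$, then $B_n=0$ for all $n$.*

### 3.2 From Moments to Distributions

The next lemma says that (2) and (3) are enough to determine a limit law. Its index $j$ ranges over a finite or countable set.

**Lemma 3.1** (*Matching Criterion*). *Let $V_n=(V_{n,j})_j$ converge to $V=(V_j)_j$ in finite-dimensional distributions. Let $T_n$ and $T$ be real square-integrable variables, with $T$ measurable with respect to $V$. Suppose that*

$$\mathbb E[T_n^2]\to\mathbb E[T^2]\qquad\text{and}\qquad \mathbb E[T_ne^{ia\cdot V_n}]\to\mathbb E[Te^{ia\cdot V}]$$

*for every finitely supported real vector $a$. Then $T_n\xrightarrow{d}T$.*

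We can now state the theorem.

**Theorem 3.1** (*MMR Test; Hussain et al., 2023*). *Let Assumption 2.1 hold.*

1. *Under Assumption 2.2, $H_0$ holds if and only if $\mathbb M^2=0$.*
2. *If $\mathbb M^2=0$, then, with $Z_j$ independent standard normal variables,*
$$n\widehat{\mathbb M}_n^2\xrightarrow{d}\sum_j\lambda_j(Z_j^2-1).$$
3. *If $\mathbb M^2\ne0$, then, with $\sigma^2=\operatorname{var}\big(\mathbb E[h(W,W')\mid W]\big)$,*
$$\sqrt n\,\big(\widehat{\mathbb M}_n^2-\mathbb M^2\big)\xrightarrow{d}\mathcal N(0,4\sigma^2).$$

*Remark 3.1.* Both rates and both limits can be read from (3). The first term has order $n^{-1/2}$ and is asymptotically linear in $u$, which gives a limit that is linear in a Gaussian. Under the null, only the second term remains. It has order $n^{-1}$ and is asymptotically quadratic in $u$, which gives a limit that is quadratic in Gaussians.

*Remark 3.2.* The proof does not need to know whether $\sigma>0$. For the causal signal, Hussain et al. (2023) show that it is positive under the alternative, and their argument can be condensed as follows. The definition of $\mu_a$ gives $\mathbb E[\psi\mid X,S=1]=0$. If $\sigma=0$, then $\psi g(X)=\mathbb M^2$ almost surely, and conditioning on $S=1$ yields $\mathbb M^2=0$.

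## 4 RELATED WORK

**Kernel tests of conditional moments**: Theorem 3.1 adapts results of Muandet et al. (2020). Proposition 3.1 and the first claim of the theorem follow their embedding argument, and we claim no new idea there. Fernández and Rivera (2022) simplify the analysis of kernel tests by working with random functionals on a Hilbert space. Their Condition $G_1$ requires a trace-class covariance, which fails in Example 2.1. Li, Lu and Song (2026) treat estimated parameters and state ISPD through finite signed measures. Their moment assumptions also exclude that example.

**Limit theorems for U-statistics**: The normal limit and the variance formula (2) are due to Hoeffding (1948). The degenerate limit is due to Gregory (1977) and Serfling (1980). The simplest earlier route we know that reaches the whole theorem combines projection with finite-rank approximation, as in van der Vaart (1998, Chapter 12). Rubin and Vitale (1980) and Dynkin and Mandelbaum (1983) treat all orders. The latter use products over the sample as generating functions for symmetric statistics, which is the closest precedent we know for (3). We use such products as bounded test functions.

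**Convergence from matching norms**: Lemma 3.1 is a version of the Radon–Riesz principle that weak convergence and convergence of norms together imply strong convergence. The principle is well known for varying measures; see, for example, Ambrosio, Stra and Trevisan (2016). Matching variances is also the idea behind the projection method of Hoeffding (1948) and Hájek (1968). Our contribution is to combine this principle with (3), so that it also yields the non-Gaussian limit. We are not aware of an earlier proof along these lines.

## 5 DISCUSSION & LIMITATIONS

Our proof shares the variance count, the spectral theorem and the ordinary CLT with the classical one. It replaces the remaining steps by one identity and one general lemma. There is no separate projection argument, finite-rank case, diagonal correction or tail bound for a truncated statistic, and no need to prove nondegeneracy. Each limit is verified by comparing (3) with a derivative of the Gaussian characteristic function.

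One approximation remains, namely the density of trigonometric polynomials in Lemma 3.1, but it does not involve the statistic or its kernel. The classical argument for either limit alone can also be written briefly. The saving here is that one argument does the work of both. Like the original theorem, ours concerns independent, identically distributed copies of the true signal. It gives no rate of convergence and does not address estimated nuisance functions or the bootstrap.

## APPENDIX

## A Proofs

### A.1 Proof of Proposition 3.1

The usual definition of $\mathbb E[\psi\mid X]$ includes $\mathbb E|\psi|<\infty$. Since $|f(x)|\le\|f\|\sqrt{k(x,x)}$, the functional $f\mapsto\mathbb E[\psi f(X)]$ is then bounded on $\mathcal F$. (Appendix B.1 shows that it is bounded even if $\psi$ is not integrable.)

Let $g$ be its Riesz representer, so that $\mathbb M^2=\|g\|^2$. Taking $f=k(x,\cdot)$ gives $\mathbb E[\psi'k(x,X')]=g(x)$, and hence $\mathbb E[h\mid W]=\psi g(X)$. Taking $f=g$ gives $\mathbb E[h]=\mathbb E[\psi g(X)]=\|g\|^2$. ∎

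### A.2 Proof of Proposition 3.2

The variable $D_n$ is the average of $c(W_r,W_s)$ over the $n(n-1)$ ordered pairs of distinct indices. Two such terms have covariance $\mathbb E[c^2]$, $\sigma^2$ or $0$ when they share two, one or no indices, respectively. A given pair shares two indices with $2$ pairs and exactly one index with $4(n-2)$ pairs. This proves (2).

For (3), define $u_n$ by $e^{iu/\sqrt n}=1+iu_n/\sqrt n$. Then $|u_n|\le|u|$ and $u_n\to u$ pointwise. Put $\rho_n=(\mathbb E[e^{iu/\sqrt n}])^{n-2}$, which tends to $e^{-\mathbb E[u^2]/2}$ by the CLT. All pairs contribute equally, and the $n-2$ observations outside a pair contribute the factor $\rho_n$. Using $\mathbb E[c]=0$, we get

$$
\begin{aligned}
\mathbb E\big[D_ne^{iG_n(u)}\big]
&=\rho_n\,\mathbb E\Big[c(W,W')\Big(1+\frac{iu_n(W)}{\sqrt n}\Big)\Big(1+\frac{iu_n(W')}{\sqrt n}\Big)\Big]\\
&=\rho_n\Big(\frac{2i}{\sqrt n}\underbrace{\mathbb E[b\,u_n]}_{B_n}-\frac1n\underbrace{\mathbb E[c\,u_n(W)u_n(W')]}_{C_n}\Big).
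\end{aligned}
$$

The functions $|bu|$ and $|c\,u(W)u(W')|$ are integrable by Cauchy–Schwarz. Dominated convergence gives the limits of $B_n$ and $C_n$. ∎

### A.3 Proof of Lemma 3.1

Let $p$ be a trigonometric polynomial, that is, a finite real combination of functions $\cos(a\cdot v)$ and $\sin(a\cdot v)$. Expanding the square and applying the hypotheses term by term gives

$$\|T_n-p(V_n)\|_2\to\|T-p(V)\|_2 .$$

Since $p(V_n)\xrightarrow{d}p(V)$ and $|e^{itx}-e^{ity}|\le|t||x-y|$, it follows that

$$\limsup_n\big|\mathbb E[e^{itT_n}]-\mathbb E[e^{itT}]\big|\le2|t|\,\|T-p(V)\|_2\qquad(t\in\mathbb R).$$

The right side can be made arbitrarily small, because the variables $p(V)$ are dense among square-integrable functions of $V$. Indeed, suppose such a function $R$ is orthogonal to all of them. For each $m$, the finite signed measure $E\mapsto\mathbb E[R\,\mathbf 1\{(V_j)_{j\le m}\in E\}]$ has zero Fourier transform, so it vanishes. These events form an algebra that generates the $\sigma$-field of $V$, and thus $R=0$.

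Lévy's continuity theorem now gives $T_n\xrightarrow{d}T$. ∎

### A.4 Proof of Theorem 3.1

**Claim 1.** Conditioning on $(X,X')$ gives $\mathbb M^2=\mathbb E[h]=\iint k\,d\nu\,d\nu$. By Assumption 2.2, this vanishes exactly when $\nu=0$, which is $H_0$.

**Claim 2.** Here $g=0$, so $b=0$ and $c=h$. Since $H1=b=0$, every $e_j$ is orthogonal to the constants and so has mean zero. By the CLT, $V_n=(G_n(e_j))_j$ converges to $Z=(Z_j)_j$ in finite-dimensional distributions.

Set $T_n=nD_n$ and $T=\sum_j\lambda_j(Z_j^2-1)$. This orthogonal series converges in $L^2$ by (1). By (2) and (1),

$$\mathbb E[T_n^2]\to2\,\mathbb E[h^2]=2\sum_j\lambda_j^2=\mathbb E[T^2].$$

For finitely supported $a$, take $u=\sum_ja_je_j$. Then $\mathbb E[h\,u(W)u(W')]=\mathbb E[u\,Hu]=\sum_j\lambda_ja_j^2$, so (3) gives

$$\mathbb E[T_ne^{ia\cdot V_n}]\to-e^{-|a|^2/2}\sum_j\lambda_ja_j^2=\mathbb E[Te^{ia\cdot Z}].$$

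For the last equality, differentiate $\mathbb E[e^{ia\cdot Z}]=e^{-|a|^2/2}$ twice in $a_j$ to get $\mathbb E[(Z_j^2-1)e^{ia\cdot Z}]=-a_j^2e^{-|a|^2/2}$. Lemma 3.1 gives the claim.

**Claim 3.** By the CLT, $V_n=G_n(b)$ converges in distribution to $V\sim\mathcal N(0,\sigma^2)$. Set $T_n=\sqrt nD_n$ and $T=2V$. By (2), $\mathbb E[T_n^2]\to4\sigma^2=\mathbb E[T^2]$. For $a\in\mathbb R$, (3) with $u=ab$ gives

$$\mathbb E[T_ne^{iaV_n}]\to2ia\sigma^2e^{-a^2\sigma^2/2}=\mathbb E[Te^{iaV}].$$

For the last equality, differentiate $\mathbb E[e^{iaV}]=e^{-a^2\sigma^2/2}$ once. Lemma 3.1 gives the claim. ∎

## B Two Notes on the Hypotheses

### B.1 Signals That Are Not Integrable

The condition $|\Delta(X)|<\infty$ could be read as requiring only $\mathbb E[\,|\psi|\mid X]<\infty$ almost surely. The theorem also holds under this reading. Integrability of $\psi$ was used only to bound the functional in A.1, and $\mathbb E[h^2]<\infty$ already implies such a bound.

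Fix $f\in\mathcal F$ and $K>0$, and put $v(W)=\psi f(X)\mathbf 1\{|\psi|\le K\}$. The signal $v\psi$ is bounded, so A.1 applies to it, and its squared MMR equals $\mathbb E[h\,v(W)v(W')]$. By Cauchy–Schwarz,

$$
\big(\mathbb E[v^2]\big)^2=\big(\mathbb E[v\psi f(X)]\big)^2\le\|f\|^2\,\mathbb E[h\,v(W)v(W')]\le\|f\|^2\,\mathbb E[h^2]^{1/2}\,\mathbb E[v^2].
$$

Hence $\mathbb E[v^2]\le\|f\|^2\,\mathbb E[h^2]^{1/2}$. Letting $K\to\infty$ gives $\mathbb E[\psi^2f(X)^2]\le\|f\|^2\,\mathbb E[h^2]^{1/2}$, so the functional is well defined and bounded.

### B.2 Why the ISPD Class Must Contain $\nu$

Let $X$ have density $p_X(x)=1/(2\sqrt x)$ on $(0,1)$, so that $p_X\notin L^2$. Let $S$ and $A$ be fair coins, independent of each other and of $X$, and let $Y=SA$. Then $\psi=2\cdot\mathbf 1\{S=0\}$ and $\Delta=1$, so $H_0$ is false.

Let $k_0$ be the Gaussian kernel. Its Fourier transform is strictly positive, so it is ISPD on all finite signed measures. Working in its reproducing kernel Hilbert space, set

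$$q=\mathbb E[k_0(X,\cdot)],\qquad k(x,x')=\langle k_0(x,\cdot)-q,\ k_0(x',\cdot)-q\rangle .$$

The kernel $k$ is bounded and continuous. For nonzero $f\in L^2(0,1)$, the integrable function $\tilde f=f-(\int f)\,p_X$ is nonzero, because $p_X\notin L^2$. Therefore

$$\iint f(x)k(x,x')f(x')\,dx\,dx'=\iint\tilde f(x)k_0(x,x')\tilde f(x')\,dx\,dx'>0 .$$

So $k$ is ISPD in the $L^2$ sense, and yet $\mathbb M^2=\mathbb E[k(X,X')]=0$. Under the $L^2$ convention, Claim 1 thus needs a condition on $\nu$, such as the one used implicitly in the original proof and stated in Assumption 2.2. Claims 2 and 3 need no such condition.
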